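# On Necessary and Sufficient Conditions for the Almost Sure Convergence of Joint Schemes for Online Computation and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A joint scheme solves a variational inequality with map $F(x;\theta^*)$ while learning $\theta^*$ from noisy linear observations taken at its own iterates. Jiang and Shanbhag stated that projected gradient steps coupled with least squares converge in mean when the map is monotone. Their argument presupposes consistency of least squares, which can fail even for a monopolist facing an affine price. We determine exactly when the stronger property of almost sure convergence is attainable. Some scheme converges to the least-norm solution for every $\theta^*$ if and only if, for each parameter, every other parameter that produces the same observations near its least-norm solution has the same least-norm solution. Under this condition, a least-squares scheme with backtracking converges almost surely and in mean. It needs neither persistent excitation, identifiability of $\theta^*$, bounded sets, nor finite noise variance. We also characterize convergence to an unspecified solution. For strongly monotone maps whose observations degenerate to order $d$, the scheme has almost sure rate $(\log\log k/k)^{1/(2d+2)}$, and we prove a matching lower bound.

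## I. INTRODUCTION

Optimization and equilibrium models often contain parameters that can be learnt only by operating the system. A firm in a Nash-Cournot market, for example, sees the price at the quantity actually supplied and at no other quantity. As decisions settle down, the data cover an ever smaller region, so convergence of the decisions works against learning.

Jiang and Shanbhag [1] posed this problem for the variational inequality $\mathrm{VI}(K,F(\cdot;\theta^*))$, which asks for an $x^*\in K$ with

$$(x-x^*)^TF(x^*;\theta^*)\ge0\quad\text{for all }x\in K.\tag{1}$$

Their schemes take a projected gradient step at the current least-squares estimate, adding a Tikhonov term if $F$ is merely monotone. Theorems 2 and 6 of [1] assert that $x^k\to x^*$ in mean and $\theta^k\to\theta^*$ in probability. The proofs use the second assertion without establishing it, and Section II shows that both can fail. A stronger theorem must therefore identify the missing hypothesis and change the scheme.

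Subsequent work on misspecified problems has obtained almost sure (a.s.) convergence [2], as well as rates and extensions to saddle point and constrained problems [3]–[5]. In these papers, $\theta^*$ solves a separate learning problem whose data do not depend on the iterates. When the data do depend on the iterates, learning may be incomplete [6]–[8]. Deliberate exploration is a known remedy in parametric optimization and pricing [7], [9]. Payoff-based schemes converge in monotone games [10], [11], where the map can be recovered from nearby observations.

Local experimentation was studied by Aghion et al. [12]. Closest to our question, Wu, Amin and Ozdaglar [13] consider Bayesian learning in games with a finite parameter set. They characterize global stability of their dynamics, and show that a belief which is correct near a fixed point yields a true equilibrium when payoffs are concave. Slivkins, Xu and Zuo [14] characterize the success of the greedy algorithm in structured bandits. These two characterizations concern particular dynamics. We are not aware of one that covers all schemes for (1), where the observations may be unrelated to $F$. This paper makes three contributions.

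1. For monotone maps, we give a necessary and sufficient condition for a.s. convergence to the least-norm solution, and another for a.s. convergence of both $x^k$ and $\theta^k$ (Theorem 8, the main result). The first condition is automatic for the source problems of [1] when the objective or the price is observed.
2. For strongly monotone maps, we find the optimal a.s. rate, including its iterated-logarithm factor (Theorems 6 and 7).
3. For polyhedral parameter sets, we characterize a.s. convergence to some solution, even without monotonicity (Theorem 9).

All statements concern every decision that is played, including exploratory ones.

Section II describes the problem, Section III contains the scheme and its analysis, Section IV treats examples, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(x,r)$ for an open ball, and $\Pi_C$ for projection onto a closed convex set or subspace $C$. The pseudoinverse of $G$ is $G^+$, and $\operatorname{ri}$ denotes relative interior.

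## II. SOURCE PROBLEMS AND MOTIVATION

### A. Source problems

*a) Optimization with unknown weights:* One minimizes $\sum_i\theta_i^*h_i(x)$ over $K$, with smooth convex $h_i$ and nonnegative weights. Here $F(x;\theta)=\sum_i\theta_i\nabla h_i(x)$. In the basic case, noisy values of the objective are observed.

*b) Nash-Cournot games with an unknown price:* Firm $i$ supplies $x_i$ at cost $c_i(x_i)$. The price $p(X;\theta)$ is a smooth function of $X=\sum_ix_i$, is linear in $\theta$, and is observed with noise. Here $F_i(x;\theta)=c_i'(x_i)-p(X;\theta)-x_ip'(X;\theta)$.

The following instance of the incomplete learning phenomenon [6], [7] shows that the scheme of [1] can fail.

**Example 1:** Consider one firm with zero cost and price $a-bx$, so that $F=2bx-a$. Let the noise be standard normal and let

$$K=[1,3],\qquad\Theta=\{(a,b):2\le a-b\le4,\ \tfrac12\le b\le4\},\qquad\theta^*=(4,1).$$

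Then $x^*=2$. Starting at $x^1=2$, run $x^{k+1}=\Pi_K(x^k-k^{-1}F(x^k;\theta^k))$, where $\theta^k$ is the least-squares estimate over $\Theta$. All hypotheses of [1, Theorem 2] hold.

With positive probability, the first observed price is below $-2$. Put $s=a-b$. The fitted price at $x=2$ is $s-b\ge-2$, so the first estimate has $(s,b)=(2,4)$, and $x^2=1$. Residuals at $x=1$ involve only $s$, so the first residual continues to force $b=4$. Hence $F(1;\theta^k)=4-s\ge0$, and $x^k=1$ for all $k\ge2$. Neither $x^k$ nor $\theta^k$ converges in probability to its true value. The same argument applies if a Tikhonov term $\epsilon_kx$ is added to $F$ and the steplengths after the first are arbitrary positive numbers.

### B. A general variational inequality framework

Let $K\subseteq\mathbb R^n$ and $\Theta\subseteq\mathbb R^m$ be nonempty, closed and convex. Let $F:K\times\Theta\to\mathbb R^n$ be continuous and $g:K\to\mathbb R^m$ be Borel. These objects are known, while $\theta^*\in\Theta$ is not. The solution set of $\mathrm{VI}(K,F(\cdot;\theta))$ is denoted by $S(\theta)$. By continuity, $S$ has a closed graph.

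In round $k$, a *scheme* plays $x^k\in K$, observes

$$y^k=g(x^k)^T\theta^*+\xi^k,\tag{2}$$

and reports an estimate $\theta^k$. Its choices are Borel functions of the available observations and of a random seed $U$ independent of the noise. Let $\mathcal F_k=\sigma(U,\xi^1,\dots,\xi^k)$.

**Definition 1:** For an open set $B$ and a point $x\in K$, let

$$W(B)=\operatorname{span}g(K\cap B),\qquad V(x)=\bigcap_{r>0}W(B(x,r)).$$

For $\theta,\theta'\in\Theta$, write $\theta\sim_x\theta'$ if $\theta-\theta'\perp V(x)$.

A decreasing family of subspaces of $\mathbb R^m$ stabilizes, so $V(x)=W(B(x,r))$ for all small $r$. Thus $\theta\sim_x\theta'$ means that the two parameters give the same mean observations on a neighborhood of $x$ in $K$. We will repeatedly use two consequences: $V(x)\subseteq W(B)$ whenever $x\in B$, and $V(x')\subseteq V(x)$ for all $x'\in K$ close to $x$.

## III. NOISE-CORRUPTED OBSERVATIONS

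Section III-A introduces the scheme and the lemmas common to all cases. Sections III-B and III-C treat strongly monotone and monotone maps. Section III-D allows the limit to be any solution.

### A. A joint scheme with backtracking

**Assumption 1 (A1):** $F$ is Lipschitz continuous on bounded subsets of $K\times\Theta$. For each $\theta\in\Theta$, the map $F(\cdot;\theta)$ is monotone and $S(\theta)\neq\emptyset$.

Monotonicity is imposed at every $\theta$ because any of them may be the true parameter. Under (A1), $S(\theta)$ is closed and convex. We denote its least-norm element by $x^*(\theta)$ and abbreviate $x^*=x^*(\theta^*)$.

**Assumption 2 (A2):** There are known positive integers $N_j(\eta)$, for $j\ge1$ and $0<\eta\le2^{-j}$, and a constant $c_0$ such that, for all $t\ge0$ and $N=N_j(\eta)$,

$$\mathbb P\Big(\Big|\frac1N\sum_{k=t+1}^{t+N}\xi^k\Big|>\eta\ \Big|\ \mathcal F_t\Big)\le c_0j^{-3}.$$

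By the weak law of large numbers, such integers exist for every i.i.d. mean-zero noise law, which is the noise model of [1]. For martingale differences with uniformly bounded conditional $p$th moments, $1<p\le2$, the probability is $O(\eta^{-p}N^{1-p})$ by the von Bahr–Esseen inequality [15]. In that case $N_j(\eta)=\lceil e^{1/\eta}\rceil$ works without knowledge of $p$ or the law. For conditionally $\sigma$-sub-Gaussian martingale differences, with $\sigma>0$, the Chernoff bound allows

$$N_j(\eta)=\lceil6\sigma^2\eta^{-2}\log(j+1)\rceil.\tag{3}$$

**Definition 2:** The solution is *locally identifiable* if, for all $\theta,\theta'\in\Theta$,

$$\theta'\sim_{x^*(\theta)}\theta\quad\Longrightarrow\quad x^*(\theta')=x^*(\theta).\tag{LI}$$

Condition (LI+) is the stronger requirement that the same premise imply $\theta'=\theta$.

Condition (LI) guarantees information only in neighborhoods of exact solutions. A scheme that shrinks its search region too early may lose that information permanently. Moreover, for a merely monotone map, it has no a priori bound on its distance to the solution. We therefore let the scheme undo a shrinking step. Backtracking on a tree is an established device in noisy search [16], [17], and a related refinement procedure makes candidate answers converge in pure exploration [18].

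The *root* is $\mathbb R^n$, regarded as a ball of depth $0$ with center $0$. A ball of *depth* $l\ge1$ is a set $B(c,2^{-l})$ that meets $K$ and whose center lies in

$$\Lambda_l=\frac{2^{-l}}{4\sqrt n}\mathbb Z^n.$$

Every point is within $2^{-l}/8$ of $\Lambda_l$. For each of these countably many balls $B$, fix *probes* $u_1,\dots,u_m\in K\cap B$, with repetitions allowed, such that the vectors $g(u_i)$ span $W(B)$. Let $G_B$ be the matrix with rows $g(u_i)^T$.

**Algorithm 1:** Start with $\vartheta_0\in\Theta$ and a stack containing only the root. At stage $j=1,2,\dots$, let $B$ be the top ball, with depth $l$ and center $c$, and put $W_j=W(B)$.

1. *Observe.* Let $\eta=2^{-j}/(1+\sqrt m\|G_B^+\|)$. Play each probe of $B$ for $N_j(\eta)$ consecutive rounds, reporting $\theta^k=\vartheta_{j-1}$. Let $\bar y\in\mathbb R^m$ contain the average observations.
2. *Learn.* Form the least-squares confidence set
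$$C_j=\{\theta\in\Theta:\|\Pi_{W_j}\theta-G_B^+\bar y\|\le2^{-j}\},$$
replacing it by $\Theta$ if it is empty. Set $\hat\theta_j=\Pi_{C_j}(0)$ and $\vartheta_j=\Pi_{C_j}(\vartheta_{j-1})$.
3. *Compute.* Obtain a candidate $z_j\in K$ by one of the rules given below.
4. *Accept or reject.* Accept if $l\ge1$ and $\|z_j-c\|\le2^{-l}/4$, or if $l=0$ and $\|z_j\|\le j$. On acceptance, push a ball of depth $l+1$ centered at a point of $\Lambda_{l+1}$ nearest to $z_j$. On rejection, remove $B$ unless it is the root.

Since $\frac14+\frac1{16}+\frac12=\frac{13}{16}$, a ball $B'$ pushed on top of $B(c,r)$ satisfies

$$B'\subseteq B(c,13r/16).\tag{4}$$

Our first lemma applies to all schemes and will give the necessary conditions. Let $\mathbb P_\theta$ denote the law of $(U,y^1,y^2,\dots)$ when $\theta^*=\theta$ and the noise is i.i.d. standard normal.

**Lemma 1:** Fix a scheme. Let $A$ be an event on which $x^k$ converges to a limit $x^\infty$ with $\theta\sim_{x^\infty}\theta'$. If $\mathbb P_\theta(A)>0$, then $\mathbb P_{\theta'}(A)>0$.

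*Proof:* Let $E_t$ be the event that $g(x^k)^T(\theta-\theta')=0$ for all $k>t$. These events cover $A$, so $\mathbb P_\theta(A\cap E_t)>0$ for some $t$. Let $Q$ be the law obtained by using $\theta'$ for the first $t$ observations and $\theta$ afterwards. Its density with respect to $\mathbb P_\theta$ is a product of $t$ positive Gaussian likelihood ratios. Hence $Q(A\cap E_t)>0$.

Run the experiments $Q$ and $\mathbb P_{\theta'}$ with the same seed and noise. They coincide until a decision violating $E_t$ has been made. Therefore $\mathbb P_{\theta'}(A\cap E_t)=Q(A\cap E_t)>0$. ∎

Call stage $j$ *good* if $\|G_B^+\bar y-\Pi_{W_j}\theta^*\|\le2^{-j}$. For a subspace $W$, define the deterministic objects

$$\Phi_W=\{\theta\in\Theta:\theta-\theta^*\perp W\},\qquad\theta_W=\Pi_{\Phi_W}(0),$$

$$\delta_j(W)=\max\{\operatorname{dist}(\theta,\Phi_W):\theta\in\Theta,\ \|\theta\|\le\|\theta^*\|,\ \|\Pi_W(\theta-\theta^*)\|\le2^{1-j}\}.$$

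**Lemma 2:** Suppose (A2) holds.

1. The index $J$ of the last stage that is not good ($J=0$ if there is none) has finite mean.
2. At a good stage with $W_j=W$, we have $\Phi_W\subseteq C_j$, and $\|\Pi_W(\theta-\theta^*)\|\le2^{1-j}$ for all $\theta\in C_j$. Moreover,
$$\|\hat\theta_j\|\le\|\theta_W\|,\qquad\operatorname{dist}(\hat\theta_j,\Phi_W)\le\delta_j(W),\qquad\|\hat\theta_j-\theta_W\|^2\le2\|\theta^*\|\delta_j(W).$$
3. We have $\delta_j(W)\to0$. The decay is geometric if $\Theta$ is semialgebraic. It is $O(2^{-j})$ if $\Theta$ is polyhedral or $\theta^*\in\operatorname{ri}\Theta$.

*Proof:* 1) Since $G_B^+G_B=\Pi_{W(B)}$, a stage is good if each of its $m$ noise averages has magnitude at most $\eta$. The starting time and tolerance of each block are determined by the past and take countably many values, so (A2) applies to the block. Thus $\mathbb E[J]\le\sum_jj\cdot mc_0j^{-3}<\infty$.

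2) The claims about $C_j$ follow from its definition and the triangle inequality. They give $\|\hat\theta_j\|\le\|\theta_W\|\le\|\theta^*\|$, and hence the distance bound. By the projection inequality for $C_j$,

$$\|\theta_W-\hat\theta_j\|^2\le\|\theta_W\|^2-\|\hat\theta_j\|^2\le2\|\theta^*\|\big(\|\theta_W\|-\|\hat\theta_j\|\big).$$

The last bracket is at most $\operatorname{dist}(\hat\theta_j,\Phi_W)$, because $\theta_W$ has least norm in $\Phi_W$.

3) The continuous functions $f_1(\theta)=\|\Pi_W(\theta-\theta^*)\|$ and $f_2(\theta)=\operatorname{dist}(\theta,\Phi_W)$ have the same zeros on the compact set $\{\theta\in\Theta:\|\theta\|\le\|\theta^*\|\}$. This gives $\delta_j(W)\to0$.

For continuous semialgebraic functions with the same zeros on a compact semialgebraic set, the Łojasiewicz inequality gives $f_2^q\le Cf_1$ for some $q,C>0$ [19, Corollary 2.6.7]. This proves geometric decay. Finally, suppose an affine space meets a polyhedron, or meets the relative interior of a closed convex set. Then, on bounded sets, the distance to the intersection is at most a constant times the larger of the two distances [20, Corollary 3]. Applied to $\theta^*+W^\perp$ and $\Theta$, this gives $f_2\le Cf_1$. ∎

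The next lemma is deterministic. It shows that the stack stabilizes even though no rate is known for the candidates.

**Lemma 3:** Suppose that a run of Algorithm 1 and a set $Z\subseteq K$ satisfy the following.

- (i) The candidates computed at the root are bounded.
- (ii) If $z_j\to z$ along infinitely many stages at which $W_j$ is a fixed subspace containing $V(z)$, then $z\in Z$.
- (iii) Each ball $B(c,r)$ of positive depth with $\operatorname{dist}(c,Z)<r/4$ is removed only finitely often.

Then $x^k$ converges to a point $z\in Z$, and $W_j\subseteq V(z)$ for all large $j$. Furthermore, infinitely many accepted stages have a top ball containing $z$.

*Proof:* Call a ball *permanent* if it stays on the stack from some stage onwards. The root is permanent. Suppose that a ball $B_l$ of depth $l$ is permanent but no ball of depth $l+1$ is. Then $B_l$ is on top infinitely often.

All but finitely many of these stages are accepted, and their candidates are bounded. This follows from (i) if $l=0$ and from permanence otherwise. Pass to a subsequence of these stages along which $z_j\to z$. The acceptance test gives $z\in K\cap B_l$. Hence $V(z)\subseteq W(B_l)$, and $z\in Z$ by (ii).

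The centers pushed along this subsequence lie in a bounded part of $\Lambda_{l+1}$. Some ball $B(c',r')$ is therefore pushed infinitely often along it, and $\|c'-z\|\le r'/8$. This ball must be removed between consecutive pushes, contradicting (iii).

By induction, there is a permanent ball $B_l$ at every depth. By (4), these balls intersect in a single point $z$, which lies in the closed set $K$. For each $l$, all sufficiently late top balls are contained in $B_l$. Thus $x^k\to z$, and eventually $W_j\subseteq V(z)$.

Let $j_l$ be the stage at which $B_{l+1}$ is pushed for the last time. This stage is accepted and its top ball is $B_l$. We have $z_{j_l}\to z$, and $W_{j_l}=V(z)$ for large $l$. Hence $z\in Z$ by (ii). ∎

We say that a rule for Step 3 is *admissible* if the following holds for each subspace $W$. There are deterministic numbers $j_W$ and $M_W$ such that the candidates at good stages $j\ge j_W$ with $W_j=W$ have norm at most $M_W$, and all their limit points lie in $\{x^*(\theta):\theta\in\Phi_W\}$.

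**Lemma 4:** Suppose (A1), (A2) and (LI) hold, and the rule is admissible. Then

$$x^k\to x^*\ \text{ a.s. and in mean},\qquad\theta^k\to\theta^\infty\ \text{ a.s., where }\ \theta^\infty\sim_{x^*}\theta^*.\tag{5}$$

*Proof:* Work on the event $J<\infty$ and take $Z=\{x^*\}$ in Lemma 3. Condition (i) follows from admissibility.

In (ii), admissibility gives $z=x^*(\theta)$ for some $\theta\in\Phi_W$, where $W\supseteq V(z)$. Thus $\theta^*\sim_{x^*(\theta)}\theta$, and (LI) at $\theta$ gives $z=x^*$.

A ball $B$ as in (iii) contains $x^*$, so $V(x^*)\subseteq W(B)$. By (LI) at $\theta^*$, we have $x^*(\theta)=x^*$ throughout $\Phi_{W(B)}$. If $B$ is on top infinitely often, the candidates computed there converge to $x^*$ and are eventually accepted. Lemma 3 now gives $x^k\to x^*$ a.s.

Every decision is either a root probe or lies within distance $1$ of a candidate accepted at the root. With $W=W(\mathbb R^n)$, such candidates have norm at most $\max\{J,j_W,M_W\}$. This bound is integrable, so dominated convergence gives convergence in mean.

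Let $V=V(x^*)$. For large $j$, we have $\Phi_V\subseteq\Phi_{W_j}\subseteq C_j$. From then on, $\|\vartheta_j-\theta\|$ is nonincreasing for every $\theta\in\Phi_V$. By Lemma 3, $W_j=V$ infinitely often, so Lemma 2 shows that the bounded sequence $\vartheta_j$ has a limit point $\theta^\infty\in\Phi_V$. Since the distance to $\theta^\infty$ is eventually nonincreasing, the whole sequence converges to it. ∎

### B. Strongly monotone mapping

Our first two rules use the projected step of [1]. Starting from $w^0=\Pi_K(0)$, compute

$$w^{t+1}=\Pi_K\big(w^t-j^{-2}(F(w^t;\hat\theta_j)+\epsilon_jw^t)\big),\quad0\le t<j^4,\qquad z_j=w^{j^4}.\tag{6}$$

**Rule 1** takes $\epsilon_j=0$, and **Rule 2** takes $\epsilon_j=1/j$. Neither requires knowledge of a Lipschitz or monotonicity constant. Let $\mu\ge0$ be a strong monotonicity constant valid for all the maps $F(\cdot;\theta)$, with $\mu=0$ allowed.

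**Lemma 5:** Suppose (A1) holds. For each $R\ge1$, there is an $L$ with the following property. Let $\bar\theta\in\Theta$, let $\lambda=\mu+\epsilon_j\ge1/j$, and let $\bar x$ solve $\mathrm{VI}(K,F(\cdot;\bar\theta)+\epsilon_jI)$. If $\bar x,\bar\theta,\hat\theta_j$ have norm at most $R$, $j\ge L^2$, and $2L\|\hat\theta_j-\bar\theta\|\le\lambda$, then

$$\|z_j-\bar x\|\le2Re^{-\lambda j^2/2}+\frac{2L}{\lambda}\|\hat\theta_j-\bar\theta\|.$$

*Proof:* Choose $L\ge\mu+1$ so that $L-1$ is a Lipschitz constant of $F$ on $\{\|x\|\le3R,\ \|\theta\|\le R\}$. Put $\gamma=j^{-2}$ and $a_t=\|w^t-\bar x\|$. Then $a_0\le2R$, $\gamma L^2\le\lambda$ and $\gamma\lambda\le1$. The point $\bar x$ is fixed by the step (6) with $\bar\theta$ in place of $\hat\theta_j$. If $a_t\le2R$, nonexpansivity and strong monotonicity give

$$\begin{aligned}a_{t+1}&\le\sqrt{1-2\gamma\lambda+\gamma^2L^2}\,a_t+\gamma L\|\hat\theta_j-\bar\theta\|\\&\le\Big(1-\frac{\gamma\lambda}2\Big)a_t+\frac{\gamma\lambda}2\cdot\frac{2L\|\hat\theta_j-\bar\theta\|}{\lambda}.\end{aligned}$$

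The right side is at most $2R$, so the recursion holds for all $t$. Iterating it $j^4$ times proves the claim. ∎

For the rate, we quantify the information available near $x^*$.

**Assumption 3 (A3):** The following hold.

1. Either $\Theta$ is polyhedral or $\theta^*\in\operatorname{ri}\Theta$.
2. The noise is a conditionally $\sigma$-sub-Gaussian martingale difference sequence, and (3) is used.
3. The function $g$ is continuous, and there are $\kappa>0$ and $d\ge0$ such that, for all small $r$ and all $v\in V(x^*)$,
$$\sup_{x\in K\cap B(x^*,r)}|g(x)^Tv|\ge\kappa r^d\|v\|.\tag{7}$$
4. For each ball $B$ of positive depth, the probe vectors include a basis of $W(B)$ whose volume is at least half the supremum over bases drawn from $g(K\cap B)$.

The last item can always be arranged. It is the barycentric spanner construction of [21].

**Theorem 6:** Suppose (A1), (A2) and (LI) hold with $\mu>0$. Then Algorithm 1 with Rule 1 satisfies (5). If (A3) also holds, then

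$$\|x^k-x^*\|=O\bigg(\Big(\frac{\log\log k}{k}\Big)^{1/(2d+2)}\bigg)\quad\text{a.s.}$$

*Proof:* Apply Lemma 5 with $\bar\theta=\theta_W$. By Lemma 2, at late good stages with $W_j=W$, the error $\|z_j-x^*(\theta_W)\|$ is bounded by a deterministic null sequence. Rule 1 is therefore admissible, and (5) follows from Lemma 4.

Assume (A3), fix a run with $J<\infty$, and put $V=V(x^*)$. Every sufficiently late stage whose top ball contains $x^*$ has $W_j=V$. At such a stage, take $\bar\theta=\Pi_{\Phi_V}(\hat\theta_j)$. Then $x^*(\bar\theta)=x^*$ by (LI), and $\|\hat\theta_j-\bar\theta\|=O(2^{-j})$ by Lemma 2. Lemma 5 gives a constant $C$ such that, at all these stages,

$$\|z_j-x^*\|\le C2^{-j}.\tag{8}$$

We claim that there are finitely many rejections. Let $l_j$ be the depth at stage $j$. The quantity $j-l_j$ is unchanged by an acceptance and increased by a rejection. If there were infinitely many rejections, Lemma 3 would provide an arbitrarily late accepted stage whose top ball contains $x^*$ and for which $C2^{-j}\le2^{-l_j}/32$.

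The ball $B(c',r')$ pushed at that stage satisfies $\|c'-x^*\|\le r'/8+r'/16$. It contains $x^*$, so (8) applies at the next stage and gives

$$\|z_{j+1}-c'\|\le r'/32+3r'/16<r'/4.$$

Stage $j+1$ is thus accepted and has the same properties as stage $j$. By induction, no further rejection occurs, a contradiction.

After the last rejection, each top ball $B$ is permanent and its radius $r_j$ is a fixed multiple of $2^{-j}$. Its successor contains $x^*$, so (4) gives $B(x^*,3r_j/16)\subseteq B$. By Cramer's rule, each $g(x)$ with $x\in K\cap B$ is a combination of probe vectors with coefficients in $[-2,2]$. Together with (7), this yields, for large $j$,

$$2\sqrt m\,\|G_Bv\|\ge\kappa(3r_j/16)^d\|v\|\quad\text{for all }v\in V.$$

Hence $\|G_B^+\|=O(2^{dj})$. By (3), a round $k$ in stage $j$ satisfies $k=O(4^{(d+1)j}\log j)$. Also $j=O(\log k)$, because the length of stage $j-1$ is at least a constant multiple of $4^j$. Since $\|x^k-x^*\|\le2r_j=O(2^{-j})$, the rate follows. ∎

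The next result shows that no scheme improves this rate, even with constants and starting times that depend on the parameter and the sample path. The proof combines a Baire category argument with the change-of-measure method behind iterated-logarithm lower bounds in sequential testing, which originate with Farrell [22]. A related conflict between convergent play and information appears in matrix games [23].

**Theorem 7:** Suppose (A1) holds with $\mu>0$, $g$ is bounded, and the noise is i.i.d. standard normal. Let $O\subseteq\Theta$ be a nonempty open subset of $\mathbb R^m$, and let $d\ge0$ and $M\ge1$. Suppose that each $\theta\in O$ has a vector $v$ such that, for all $x\in K$ and all small $t,t'\ge0$,

$$\begin{gathered}|g(x)^Tv|\le M\|x-x^*(\theta)\|^d,\\|t-t'|\le\|x^*(\theta+tv)-x^*(\theta+t'v)\|\le M|t-t'|.\end{gathered}\tag{9}$$

Then no scheme achieves $\|x^k-x^*(\theta)\|=o\big((\log\log k/k)^{1/(2d+2)}\big)$ $\mathbb P_\theta$-a.s. for every $\theta\in O$.

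*Proof:* Suppose that a scheme does. Choose $\alpha>0$ with

$$8(d+1)M^2(1+4M)^{2d}\alpha^{2d+2}\le\tfrac12,$$

and set $\rho_k=\alpha(\log\log k/k)^{1/(2d+2)}$, which decreases for $k\ge16$. Let $A(\theta;s,T)$ be the event that $\|x^k-x^*(\theta)\|\le\rho_k$ for all $s\le k\le T$. The sets

$$O_s=\{\theta\in O:\mathbb P_\theta(A(\theta;s,T))\ge\tfrac12\text{ for all }T\ge s\},\qquad s\ge16,$$

cover $O$. Strong monotonicity makes $x^*(\cdot)$ continuous. Boundedness of $g$ makes each finite-horizon law continuous in $\theta$ in total variation. Thus $\mathbb P_\theta(A(\theta;s,T))$ is upper semicontinuous in $\theta$, and $O_s$ is closed in $O$. By Baire's theorem, some $O_s$ has an interior point $\theta$.

Take $v$ as in (9). For large $i$, we have $\theta_i=\theta+2^{-i}v\in O_s$. Let $T_i$ be the first $k\ge s$ with $\rho_k<2^{-i}/4$, and put $A_i=A(\theta_i;s,T_i)$. For large indices these events are disjoint. Indeed, if $i<i'$ and both events occur, then $\|x^*(\theta_i)-x^*(\theta_{i'})\|\le2\rho_{T_i}<2^{-i-1}$, contrary to (9).

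Let $Q_i$ generate observations with $\theta$ until a decision violates one of the inequalities defining $A_i$, and with $\theta_i$ from that round onwards. Then $Q_i(A_i)=\mathbb P_\theta(A_i)$. Before a violation, and for $s\le k<T_i$,

$$\|x^k-x^*(\theta)\|\le\rho_k+M2^{-i}\le(1+4M)\rho_k.$$

Put $T=T_i-1$. By the chain rule, the relative entropy $H_i$ of $\mathbb P_{\theta_i}$ with respect to $Q_i$, restricted to $(U,y^1,\dots,y^T)$, satisfies

$$H_i\le\frac{4^{-i}}2\Big(s\sup_{x\in K}|g(x)^Tv|^2+M^2(1+4M)^{2d}\sum_{k=s}^{T}\rho_k^{2d}\Big).$$

We have $4^{-i}\le16\rho_T^2$ and $\sum_{k=s}^T\rho_k^{2d}\le(d+1)T\rho_T^{2d}$. The choice of $\alpha$ and the bound $\log T=O(i)$ give

$$H_i\le\tfrac12\log\log T+o(1)\le\tfrac12\log i+O(1).$$

On the other hand, $\mathbb P_{\theta_i}(A_i)\ge\frac12$, so the data processing inequality gives $H_i\ge\frac12\log(1/Q_i(A_i))-\log2$. Hence $\mathbb P_\theta(A_i)\ge c/i$ for some $c>0$ and all large $i$. This is impossible for disjoint events. ∎

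### C. Monotone mapping

For merely monotone maps, Rule 2 needs the estimation error to vanish faster than the regularization. Lemma 2 ensures this for semialgebraic $\Theta$, such as polyhedra and balls, and whenever $\theta^*\in\operatorname{ri}\Theta$. To cover boundary points of arbitrary convex sets, we add a rule in the spirit of cost-biased estimation [24]. Let

$$D_j=\{\theta\in C_j:\|\theta\|\le\lceil\|\hat\theta_j\|\rceil\}.$$

**Rule 3** takes $z_j$ to be a least-norm point of $\bigcup_{\theta\in D_j}S(\theta)$. This union is nonempty and closed because $D_j$ is nonempty and compact. Ties are broken lexicographically, which gives a Borel selection.

Put $\Psi_W=\{\theta\in\Phi_W:\|\theta\|\le\lceil\|\theta_W\|\rceil\}$. By Lemma 2, at good stages with $W_j=W$ the norm $\|\hat\theta_j\|$ is at most $\|\theta_W\|$ and tends to it. The two ceilings therefore agree beyond a deterministic index. Along those stages,

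$$\theta_W\in\Psi_W\subseteq D_j,\quad\text{and any sequence }\theta_j\in D_j\text{ is bounded with all limit points in }\Psi_W.\tag{10}$$

We can now state the main result.

**Theorem 8:** Suppose (A1) holds. The following are equivalent.

- (a) Condition (LI) holds.
- (b) For every $\theta^*\in\Theta$ and every noise process satisfying (A2), Algorithm 1 with Rule 3 satisfies (5). In particular, $x^k\to x^*$ a.s. and in mean.
- (c) Under i.i.d. standard normal noise, some scheme satisfies $x^k\to x^*(\theta^*)$ a.s. for every $\theta^*\in\Theta$.

The equivalence persists if (LI) is replaced by (LI+) and the requirement $\theta^k\to\theta^*$ a.s. is added to (b) and (c). The conclusion of (b) also holds for Rule 2 whenever $\Theta$ is semialgebraic or $\theta^*\in\operatorname{ri}\Theta$.

*Proof:* (a)⇒(b). By Lemma 4, it suffices to check admissibility. Fix $W$ and consider late good stages with $W_j=W$.

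For Rule 3, (10) gives $\|z_j\|\le\|x^*(\theta)\|$ for every $\theta\in\Psi_W$, and in particular for $\theta_W$. Suppose $z_j\to z$ along a subsequence, and choose $\theta_j\in D_j$ with $z_j\in S(\theta_j)$. Along a further subsequence, $\theta_j\to\theta\in\Psi_W$. Then $z\in S(\theta)$ and $\|z\|\le\|x^*(\theta)\|$, so $z=x^*(\theta)$.

For Rule 2, let $\bar x_j$ solve $\mathrm{VI}(K,F(\cdot;\theta_W)+j^{-1}I)$. The Tikhonov trajectory of a solvable, continuous, monotone variational inequality converges to its least-norm solution [25, Theorem 12.2.3]. Thus $\bar x_j\to x^*(\theta_W)$. Since $\delta_j(W)$ decays geometrically, Lemma 5 applies beyond a deterministic index and gives

$$\|z_j-\bar x_j\|\le2Re^{-j/2}+2Lj\sqrt{2\|\theta^*\|\delta_j(W)}\to0.$$

Both rules are therefore admissible. Under (LI+), the relation $\theta^\infty\sim_{x^*}\theta^*$ in (5) forces $\theta^\infty=\theta^*$.

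(b)⇒(c). Standard normal noise satisfies (A2).

(c)⇒(a). Let $\theta'\sim_{x^*(\theta)}\theta$. The event $\{x^k\to x^*(\theta)\}$ has probability one under $\mathbb P_\theta$. By Lemma 1, it has positive probability under $\mathbb P_{\theta'}$. Since $x^k\to x^*(\theta')$ a.s. under $\mathbb P_{\theta'}$, the two limits coincide. If the estimates also converge a.s. to the true parameter, the same argument applied to $\{x^k\to x^*(\theta),\ \theta^k\to\theta\}$ gives $\theta'=\theta$. ∎

### D. Convergence to an unspecified solution

When (LI) fails, a solution other than the least-norm one may still be attainable. Define the set of *locally certifiable* solutions by

$$S_c(\theta)=\{x\in K:x\in S(\theta')\text{ for every }\theta'\in\Theta\text{ with }\theta'\sim_x\theta\}\subseteq S(\theta).$$

Because $\sim_x$ is an equivalence relation,

$$x\in S_c(\theta)\ \text{ and }\ \theta'\sim_x\theta\quad\Longrightarrow\quad x\in S_c(\theta').\tag{11}$$

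**Rule 4** takes $z_j$ to be a point of $\bigcup_{\theta\in D_j}S_c(\theta)$ nearest to the center of the top ball, with ties broken as before. The next theorem does not use (A1).

**Theorem 9:** Suppose $F$ is continuous and $\Theta$ is polyhedral. Under i.i.d. standard normal noise, a scheme whose iterates converge a.s. to a possibly random point of $S(\theta^*)$ for every $\theta^*\in\Theta$ exists if and only if $S_c(\theta)\ne\emptyset$ for every $\theta\in\Theta$. In that case, Algorithm 1 with Rule 4 has this property under any noise satisfying (A2).

*Proof:* For necessity, fix $\theta$ and let $x^\infty$ be the limit of the iterates. For each $\theta'\in\Theta$, Lemma 1 gives

$$\mathbb P_\theta\big(\theta'\sim_{x^\infty}\theta,\ x^\infty\notin S(\theta')\big)=0.$$

The map $V$ takes only countably many values, since each equals $W(B)$ for a ball with rational center and radius. For each value $W$, choose a countable dense subset of $\Theta\cap(\theta+W^\perp)$. Outside a single $\mathbb P_\theta$-null set, $x^\infty\in S(\theta')$ then holds for a dense set of the parameters $\theta'\sim_{x^\infty}\theta$. As $S$ has a closed graph, $x^\infty\in S_c(\theta)$.

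For sufficiency, we first show that $S_c$ has a closed graph. Let $x_i\in S_c(\theta_i)$ with $(\theta_i,x_i)\to(\theta,x)$, and let $\theta'\sim_x\theta$. By Hoffman's bound [26], the distance to the solution set of a feasible linear system is at most a constant times the constraint violation, and the constant does not depend on the right-hand side. Hence there are $\theta_i'\in\Theta$ with

$$\Pi_{V(x)}\theta_i'=\Pi_{V(x)}\theta_i,\qquad\|\theta_i'-\theta'\|\le C\|\theta_i-\theta\|\to0.$$

For large $i$, we have $V(x_i)\subseteq V(x)$, so $\theta_i'\sim_{x_i}\theta_i$ and $x_i\in S(\theta_i')$. In the limit, $x\in S(\theta')$. Thus $x\in S_c(\theta)$. In particular, Rule 4 is well defined.

Now apply Lemma 3 on the event $J<\infty$, with $Z=S_c(\theta^*)$. By (10), late root candidates have norm at most $\operatorname{dist}(0,S_c(\theta_W))$, where $W=W(\mathbb R^n)$. This is (i).

In (ii), the closed graph and (10) give $z\in S_c(\theta)$ for some $\theta\in\Phi_W$, where $W\supseteq V(z)$. Then $z\in Z$ by (11).

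For (iii), let $B=B(c,r)$, let $x\in Z$ satisfy $\|x-c\|<r/4$, and put $W=W(B)$. Since $V(x)\subseteq W$, (11) gives $x\in S_c(\theta_W)$. By (10), every late candidate computed at $B$ satisfies $\|z_j-c\|\le\|x-c\|$ and is accepted. ∎

## IV. EXAMPLES

### A. The source problems

**Corollary 10:** Suppose (A1) holds and $\theta\sim_x\theta'$ implies $F(x;\theta)=F(x;\theta')$. Then (LI) holds. In particular, this applies to both problems of Section II-A whenever they satisfy (A1) and $K$ has nonempty interior.

*Proof:* Let $x=x^*(\theta)$ and $\theta'\sim_x\theta$. Then $\theta'\sim_{x'}\theta$ for all $x'\in K$ near $x$, so $S(\theta)$ and $S(\theta')$ coincide near $x$. Thus $x$ is a local minimizer of the norm on the convex set $S(\theta')$, and $x=x^*(\theta')$.

In the source problems, $\theta\sim_x\theta'$ means that the two objectives, or the two prices, agree on $K$ near $x$. Their derivatives agree at nearby interior points of $K$, and hence at $x$ by continuity. ∎

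No independence of the basis functions is needed. For instance, the price may be a spline whose coefficients away from the equilibrium are never learnt.

### B. Optimal rates

*1) The monopolist:* In Example 1, $g(x)=(1,-x)^T$. Hence $V(x)=\mathbb R^2$, (LI+) holds, and (7) holds with $d=1$. Theorem 6 gives $\theta^k\to\theta^*$ and $|x^k-x^*|=O((\log\log k/k)^{1/4})$ a.s.

For the lower bound, let $O$ consist of the interior parameters with $1<a/(2b)<3$, and take $v=8(x^*(\theta),1)^T$. Then $g(x)^Tv=8(x^*(\theta)-x)$. The derivative of $t\mapsto x^*(\theta+tv)$ at $0$ is $-4x^*(\theta)/b\in(-24,-1)$. Thus (9) holds with $M=24$, and the rate is optimal.

*2) Arbitrary order:* For an integer $d\ge0$, let $K=[-1,1]$, $\Theta=[-1,1]^{d+1}$, $g(x)=(1,x,\dots,x^d)^T$ and $F(x;\theta)=x-\theta_d$, where $\theta_d$ is the coefficient of $x^d$. Equivalence of norms on polynomials gives (7). The coefficient vector of $(x-\theta_d)^d$ satisfies (9) with $M=1$. Theorems 6 and 7 therefore match for every such $d$.

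### C. Observations unrelated to the map

Let $K=\Theta=[0,1]$ and $F(x;\theta)=x-\theta$, with scalar $g$ and standard normal noise. By Theorem 8, a.s. convergence for every $\theta^*$ is attainable exactly when the zero set of $g$ contains no nondegenerate interval. That zero set may have measure arbitrarily close to one.

For $g(x)=\max\{x-\frac12,0\}$, no scheme converges a.s. for every $\theta^*$, although observations at $x=1$ identify the parameter. Convergence in mean remains possible. In round $k$, independently play $1$ with probability $1/k$, and otherwise play the projected least-squares estimate formed from the observations at $1$. There are a.s. infinitely many such observations, so the estimate is consistent and $\mathbb E|x^k-x^*|\to0$. Almost sure convergence is thus a strictly stronger demand on the problem than the convergence in mean considered in [1].

## V. CONCLUDING REMARKS

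For monotone variational inequalities observed through their own iterates, local identifiability of the least-norm solution is exactly what almost sure convergence to it requires. A least-squares scheme with backtracking converges whenever this condition holds, and it has the optimal almost sure rate in the strongly monotone classes of Section IV-B.

The scheme is centralized and requires probes that span $W(B)$. Rules 1 and 2 use only convex projections, whereas Rules 3 and 4 may require nonconvex optimization. Distributed implementations, and rates for merely monotone maps under additional error bounds, remain to be studied.
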